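\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\tilde X}
\newcommand{\tW}{\tilde W}

\title{\bf Sharp Local Approximations for Double-ended Queues\\ with Renewal Arrival Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

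\begin{abstract}
We consider a double-ended queue in which sellers and buyers arrive by independent renewal processes and abandon at exponential rates $\theta$ and $\gamma$. We approximate the individual stationary probabilities of the queue length as $\theta+\gamma\to0$. Suppose that both interarrival laws have an exponential moment and that one of them is spread out, uniformly along a convergent sequence of laws. Then an explicit formula gives these probabilities with relative error $O(\theta+\gamma)$, uniformly on a window of states that reaches the large deviation scale. No heavy traffic condition and no relation between $\theta$ and $\gamma$ is needed, and the order of the error is attained. Under the same assumptions, in heavy traffic with abandonment rates of order $1/n$, the formula has total variation error $O(1/n)$, while the asymmetric Ornstein--Uhlenbeck approximation has error of exact order $n^{-1/2}$. Under only the second-moment assumptions and abandonment scaling of Liu, Gong and Kulkarni, we strengthen their steady-state limit theorem from weak convergence to total variation and remove its heavy traffic condition.
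\end{abstract}

\section{Introduction}

Picture a market fed by a stream of sellers and a stream of buyers. A newcomer trades at once if someone of the other type is waiting. Otherwise the newcomer waits, and gives up after an exponential time. The number of waiting sellers minus the number of waiting buyers is the length of a double-ended queue. With Poisson arrivals this is a birth and death process; see Kashyap \cite{Kashyap} and Conolly et al.\ \cite{Conolly}. With general renewal arrivals no closed form for its stationary law is known. We show that, for small abandonment rates and light-tailed, sufficiently smooth interarrival laws, an explicit formula is almost exact, even at exponentially rare states.

The renewal model was analyzed by Liu, Gong and Kulkarni \cite{LGK}. They take abandonment rates of order $1/n$ and arrival rates that differ by $O(n^{-1/2})$, and obtain an asymmetric Ornstein--Uhlenbeck (O-U) process as the diffusion limit. Their Theorem 4.5 says that the stationary queue length, divided by $\sqrt n$, converges weakly to the stationary law of that process. Liu \cite{Liu} extends the process limit to general patience times. These theorems give no error bound. They also give no asymptotics for single states or for rare events, such as finding a buyer in the queue when sellers are in surplus.

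More is known for one-sided queues. Stein's method bounds the steady-state diffusion error for Erlang models (Braverman et al.\ \cite{BDF}) and for the $M/GI/1+GI$ queue (Huang and Gurvich \cite{HG}). Braverman and Scully \cite{BS} obtain Wasserstein bounds with renewal arrivals. For Markov chain models there are higher-order approximations (Braverman et al.\ \cite{BDFang}) and local limit theorems (Socoll and Barbour \cite{SB}). Wang and Maguluri \cite{WM} recently treated the overloaded $M/M/1+M$ queue on all deviation scales, with relative errors near the center and logarithmic asymptotics farther out. Approximations of the form ``amplitude times exponential'' have long been derived by the formal WKB method; see Knessl et al.\ \cite{KMST} for state-dependent queues and Newby and Chapman \cite{NC} for processes with internal states. Our formula has this form. We know of no earlier proof of such a formula for a queue with abandonment and two general renewal clocks.

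Our contributions are as follows.
\begin{enumerate}
\item Suppose both interarrival laws have exponential moments and one is spread out (Assumption \ref{light}). Theorem \ref{main} then gives the stationary probabilities with relative error $O(\theta+\gamma)$ on a window of large deviation size. The arrival rates need not be close, and $\theta/\gamma$ is unrestricted.
\item Under the same assumptions and in heavy traffic, we find the leading error term of the O-U approximation and the exact range in which its relative error vanishes (Corollary \ref{ht}). In an unbalanced market whose window includes the empty state, we find exact asymptotics for the probability that the scarce side has to queue (Corollary \ref{over}).
\item Under the assumptions of \cite{LGK}, but without their heavy traffic condition, we prove that the diffusion approximation converges in total variation (Theorem \ref{tv}). This contains the convergence in their Theorem 4.5.
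\end{enumerate}

The proof of Theorem \ref{main} freezes the abandonment rate at one level and inverts the frozen dynamics by a Fourier transform in the queue length. This gives exact convolution equations for the stationary law. A discrete maximum principle closes them, and they then determine the ratio of neighboring probabilities to second order. The exponential eigenfunctions of renewal processes that we use are known; see \cite{GW,BDM}. The perturbation of twisted kernels is the Nagaev--Guivarc'h method \cite{HH}. For Theorem \ref{tv} we compensate the queue length by residual times as in \cite{BS}, and couple the queue length with its unit shift as in \cite{SB}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:poisson} treats Poisson arrivals. The results are in Section \ref{sec:results}, a numerical check is in Section \ref{sec:num}, and open questions are in Section \ref{sec:ext}. Appendix \ref{app} contains the proofs.

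We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. A measure $\mu$ acts on a function by $\mu(f)=\int f\,d\mu$, and operators act on measures from the right. The letters $c$ and $C$ denote positive constants that may change from line to line. Theorem numbers from \cite{LGK} refer to its arXiv version.

\section{Model formulation}\label{sec:model}

The interarrival times of sellers are i.i.d.\ copies of $U>0$, with mean $1/\alpha$ and standard deviation $\sigma$. Those of buyers are i.i.d.\ copies of $V>0$, with mean $1/\beta$ and standard deviation $\varsigma$. The two streams are independent. Let $N_s(t),N_b(t)$ count arrivals in $(0,t]$, and let $R(t)=(R_s(t),R_b(t))$ be the residual interarrival times. Sellers and buyers have independent exponential patience times with rates $\theta>0$ and $\gamma>0$.

The queue length $X(t)\in\ZZ$ increases by one when a seller arrives and decreases by one when a buyer arrives. It also decreases at rate $\theta X^+$ and increases at rate $\gamma X^-$. Put
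\[
y(x)=\theta x^+-\gamma x^-,\quad y_k=y(k),\quad \eps=\theta+\gamma,\quad d=\alpha-\beta,\quad a^2=\alpha^3\sigma^2+\beta^3\varsigma^2,\quad b^2=a^2+|d|.
\]

The process $(X,R)$ is Markov on $\ZZ\times(0,\infty)^2$, and it has a stationary distribution. To see this, run stationary arrival streams on the whole line. Call $t$ a clearing time if every earlier arrival has exhausted its patience by time $t$. Given the streams, the probability that $t$ is a clearing time is positive, and it is stationary in $t$. By recurrence and Kolmogorov's zero-one law, there are almost surely clearing times arbitrarily far in the past. Starting the queue empty at these times defines a stationary version.

Throughout, $\Pi$ is any stationary distribution, $\Pi_k(dr)=\Pi(\{k\}\times dr)$, and $\pi(k)=\Pi_k(1)$. The diffusion model is $dY=(d-y(Y))\,dt+b\,dB$, where $B$ is a standard Brownian motion. Its stationary density is
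\begin{equation}\label{psi}
\psi(x)\propto\exp\Big\{-\frac{2}{b^2}\int_0^x(y(v)-d)\,dv\Big\}.
\end{equation}

\section{A special case: Poisson arrivals}\label{sec:poisson}

For Poisson arrivals, $\pi(k)/\pi(0)=\prod_{j=1}^k\alpha/(\beta+j\theta)$ when $k\ge0$. Let $\zeta(y)=\log((\beta+y)/\alpha)$. If $\theta k$ stays bounded, the Euler--Maclaurin formula gives
\begin{equation}\label{EM}
\log\frac{\pi(k)}{\pi(0)}=-\int_0^k\zeta(\theta x)\,dx+\frac12\log\frac{\zeta'(\theta k)}{\zeta'(0)}-\frac{\theta}{12}\big(\zeta'(\theta k)-\zeta'(0)\big)+O(\theta^2).
\end{equation}
The case $k\le0$ is symmetric. We will see that the first two terms survive for renewal arrivals, with a different $\zeta$ and one additional factor.

\section{Local approximations}\label{sec:results}

Consider a sequence of systems indexed by $n$. All quantities depend on $n$, but we display the index only in the assumptions. Limits carry the subscript $\infty$.

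\subsection{An approximation with relative error $O(\theta+\gamma)$}

\begin{assumption}\label{light}\hfill
\begin{enumerate}
\item[(i)] $U^n\Rightarrow U_\infty$ and $V^n\Rightarrow V_\infty$, where $U_\infty,V_\infty>0$ a.s. The number $\bar s_U=\sup\{s:\limsup_n\E e^{sU^n}<\infty\}$ and its analogue $\bar s_V$ lie in $(0,\infty]$.
\item[(ii)] There are $m_0\ge1$, $p>0$ and $0<u_1<u_2$ such that, for every $n$, the $m_0$-fold convolution of the law of $U^n$ dominates $p$ times Lebesgue measure on $[u_1,u_2]$. Alternatively, the same holds for $V^n$.
\item[(iii)] $\theta^n+\gamma^n\to0$.
\end{enumerate}
\end{assumption}

For fixed laws, (i) is Cram\'er's condition and (ii) says that one law is spread out. The other stream may be deterministic.

Define $\Lambda_s$ and $\Lambda_b$ by
\[
\E e^{-\Lambda_s(z)U}=e^{-z},\qquad \E e^{-\Lambda_b(z)V}=e^{-z},
\]
and let $\Lambda(z)=\Lambda_s(z)+\Lambda_b(-z)$. For large $n$, $\Lambda$ is defined on any given compact subset of
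\[
\mathcal D=\Big(-\log\sup_{s<\bar s_U}\E e^{sU_\infty},\ \log\sup_{s<\bar s_V}\E e^{sV_\infty}\Big).
\]
It satisfies $\Lambda(0)=0$, $\Lambda'(0)=d$, $\Lambda''(0)=a^2$ and $\Lambda''>0$. For $y\in\RR$ let
\[
\Lambda_a(z,y)=y^+(e^{-z}-1)+y^-(e^z-1),\qquad H(z,y)=\Lambda(z)+\Lambda_a(z,y),\qquad G(z,y)=\frac{H(z,y)}{z},
\]
with $G(0,y)=d-y$. By convexity $\partial_zG>0$. As a function of $y$, $G$ decreases strictly from $+\infty$ to $-\infty$. Hence the equation
\[
G(\zeta(y),y)=0
\]
defines a continuous increasing function $\zeta$ on an interval, with $\zeta(d)=0$. It is smooth on each side of $y=0$. If $0$ is in its domain, implicit differentiation gives $\zeta'(0-)=e^{\zeta(0)}\zeta'(0+)$. We write $\zeta'(0)$ for the right derivative. Let $\cY$ be the domain of $\zeta_\infty:\cY\to\mathcal D$. It is an open interval containing $d_\infty$.

Fix a compact interval $\cI\subset\cY$ with $d_\infty$ in its interior, and define the window $J=\{k\in\ZZ:y_k\in\cI\}$. Let
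\[
\kappa(z)=\frac{4\sinh^2(z/2)\sqrt{\Lambda_s'(z)\Lambda_b'(-z)}}{|\Lambda_s(z)\Lambda_b(-z)|},\qquad \kappa(0)=\frac1{\sqrt{\alpha\beta}},
\]
and
\[
A(y)=\kappa(\zeta(y))\sqrt{\zeta'(y)}\times\begin{cases}1,&y\ge0,\\ e^{-\zeta(0)/2},&y<0.\end{cases}
\]
The last factor makes $A$ continuous at $0$, and it is omitted if $0\notin\cI$. Let $\Phi$ be a primitive of $x\mapsto\zeta(y(x))$. Our approximation is
\begin{equation}\label{q}
q(k)=\frac{A(y_k)e^{-\Phi(k)}}{\sum_{j\in J}A(y_j)e^{-\Phi(j)}}\quad(k\in J),\qquad q(k)=0\quad(k\notin J).
\end{equation}

\begin{theorem}\label{main}
Let Assumption \ref{light} hold, and let $\cI$ be as above. There are $c,C>0$ such that, for all large $n$ and every stationary distribution,
\[
\max_{k\in J}\Big|\frac{\pi(k)}{q(k)}-1\Big|\le C(\theta+\gamma),\qquad \sum_{k\notin J}\pi(k)\le Ce^{-c/(\theta+\gamma)}.
\]
In particular, $\sum_{k\in\ZZ}|\pi(k)-q(k)|\le C(\theta+\gamma)$.
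\end{theorem}

\begin{remark}\hfill
\begin{enumerate}
\item[(i)] For Poisson arrivals $\kappa$ is constant. The third term in \eqref{EM}, and its analogue for $k<0$, show that the relative error of $q$ has exact order $\theta+\gamma$ when $0$ is interior to $\cI$.
\item[(ii)] Suppose that $\mathcal D=\RR$ and that both $\PP(U_\infty<V_\infty)$ and $\PP(U_\infty>V_\infty)$ are positive. Then $\cY=\RR$, so the theorem covers $-K/\gamma\le k\le K/\theta$ for every $K$. Indeed, choose $u<v$ with $\PP(U_\infty\le u)>0$ and $\PP(V_\infty\ge v)>0$. For $z>0$, the defining equations give $\Lambda_\infty(z)\ge(1/u-1/v)z-C$. By symmetry $\Lambda_\infty(z)\to\infty$ as $|z|\to\infty$, so $G_\infty(\cdot,y)$ changes sign for every $y$. This covers fixed exponential, Erlang and hyperexponential laws, and uniform laws on intervals $[0,u]$, which are the examples in \cite{LGK}.
\end{enumerate}
\end{remark}

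\subsection{Accuracy of the diffusion model, and rare events}

Write $\hat y(x)=\sqrt n\,y(\sqrt n x)$, $\hat d=\sqrt n\,d$, $\hat\psi(x)=\sqrt n\,\psi(\sqrt nx)$ and $\chi=\Lambda'''(0)$. Define
\[
\Delta_0(x)=\int_0^x\Big[\frac{2(|\hat y(v)|-|\hat d|)(\hat y(v)-\hat d)}{a^4}+\frac{4\chi(\hat y(v)-\hat d)^2}{3a^6}\Big]dv-\frac{|\hat y(x)|}{a^2}-\frac{2\chi\hat y(x)}{3a^4},
\]
and let $\Delta=\Delta_0-\int\Delta_0\hat\psi$.

\begin{corollary}\label{ht}
Let Assumption \ref{light} hold. Suppose that $n\theta$ and $n\gamma$ have finite positive limits, and that $\hat d$ has a finite limit. Then, uniformly for $k\in J$ and with $x=k/\sqrt n$,
\begin{equation}\label{edge}
\log\frac{\pi(k)}{\psi(k)}=\frac{\Delta(x)}{\sqrt n}+O\Big(\frac{1+x^4}{n}\Big).
\end{equation}
Consequently
\[
\sqrt n\sum_k|\pi(k)-\psi(k)|\to\int|\Delta_\infty|\hat\psi_\infty>0,\qquad\text{whereas}\qquad\sum_k|\pi(k)-q(k)|=O(1/n).
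\]
Moreover, $\pi(k)/\psi(k)\to1$ when $|k|=o(n^{2/3})$, and this fails along at least one of the sequences $k=\pm\lfloor n^{2/3}\rfloor$.
\end{corollary}

The heavy traffic model of \cite{LGK} has $a$ in place of $b$ in \eqref{psi}. The corollary and its proof hold for that model too, after deleting the term $|\hat d|$ from $\Delta_0$.

\begin{corollary}\label{over}
Let Assumption \ref{light} hold with $d_\infty>0$ and $0\in\cY$, and let $\zeta_0=\zeta(0)<0$. Then
\begin{align*}
\pi(0)&=\kappa(\zeta_0)\sqrt{\frac{\alpha\beta\,\theta\,\zeta'(0)}{2\pi}}\,\exp\Big\{\frac1\theta\int_0^d\zeta(y)\,dy\Big\}\,(1+O(\eps)),\\
\sum_{k<0}\pi(k)&=\frac{\pi(0)}{e^{-\zeta_0}-1}\,(1+O(\eps)).
\end{align*}
\end{corollary}

\subsection{Total variation convergence under second moments}

Assumption \ref{light} asks less of the rates than \cite{LGK} does, but more of the interarrival laws. The next assumption is the standing assumption of \cite[Section 4]{LGK}. It includes no heavy traffic condition, and it allows both laws to be lattice.

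\begin{assumption}\label{second}
The families $\{(U^n)^2\}$ and $\{(V^n)^2\}$ are uniformly integrable. Each of $\alpha^n$, $\beta^n$, $\sigma^n$, $\varsigma^n$, $n\theta^n$ and $n\gamma^n$ has a finite positive limit.
\end{assumption}

\begin{theorem}\label{tv}
Under Assumption \ref{second}, $\sum_{k\in\ZZ}|\pi(k)-\psi(k)|\to0$ for every choice of stationary distributions.
\end{theorem}

\begin{remark}
If $\hat d$ converges, then $\hat\psi$ converges to the stationary density of the heavy traffic limit in \cite{LGK}, and we recover the convergence in their Theorem 4.5.

If $d_\infty>0$, then $\psi$ is asymptotically normal with mean $d/\theta$ and variance $b^2/(2\theta)$, whatever $\gamma$ is. For $\theta\ne\gamma$ this differs from the law suggested by Theorems 4.2 and 4.4(i) of \cite{LGK}. The proof of their Theorem 4.2 in effect replaces $(x+z)^+-x^+$ by $z^+$, whereas this difference equals $z$ when $x$ is large and positive. We use no result of \cite{LGK} in our proofs.
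\end{remark}

\section{A numerical example}\label{sec:num}

Let $\alpha=\beta$ and $\theta=\gamma=1/n$ under Assumption \ref{light}, and let $S^2=a^2/(2\theta)$ be the variance of $\psi$. With $s=S/\sqrt n$, the even part of $\Delta_0$ is $|x|^3/(6s^4)-|x|/(2s^2)$. Its covariance with $x^2$ under $\hat\psi$ is $s/\sqrt{2\pi}$. So \eqref{edge}, with the tail bound \eqref{tail} below, gives
\[
\sum_kk^2\pi(k)=S^2+\frac{S}{\sqrt{2\pi}}+O(1).
\]
For unit-rate Poisson arrivals, exact values are listed in \cite[Table 5]{LGK}. The second term explains almost all of the diffusion error.
\begin{center}
\begin{tabular}{|c|ccc|}\hline
$\theta=\gamma$ & exact & $S^2$ & $S^2+S/\sqrt{2\pi}$\\ \hline
1 & 1.41 & 1 & 1.40\\
0.1 & 11.30 & 10 & 11.26\\
0.01 & 104.04 & 100 & 103.99\\ \hline
\end{tabular}
\end{center}

\section{Extensions}\label{sec:ext}

We leave three questions open.
\begin{enumerate}
\item Our proofs use exponential patience times. For general patience times, the state must also record how long the customers have waited.
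\item Theorem \ref{tv} gives no rate. We do not know which polynomial moments suffice for an approximation with total variation error $O(1/n)$.
\item The constant in Theorem \ref{main} depends on $\cI$. Uniformity over all of $\ZZ$ would require control of the tilted arrival processes as $|z|\to\infty$.
\end{enumerate}

\appendix
\section{Proofs}\label{app}

In Sections \ref{a1}--\ref{a5}, Assumption \ref{light} holds and $n$ is large. Unless we say otherwise, constants do not depend on $n$, on $y\in\cI$, or on the state.

\subsection{The tilted arrival processes}\label{a1}

Fix a compact interval $\cZ\subset\mathcal D$ whose interior contains $\zeta_\infty(\cI)$. The transforms of $U$ and $V$ converge locally uniformly on their half-planes. Hence $\Lambda_s(z)$ and $\Lambda_b(-z)$ extend holomorphically to a fixed complex neighborhood of $\cZ$, and they converge uniformly there. By Assumption \ref{light}(ii), $U_\infty$ or $V_\infty$ is nondegenerate, so $\Lambda''\ge c$ on $\cZ$. It follows that $\partial_zG\ge c$ on $\cZ\times\cI$ and that $c\le\zeta'\le C$ on $\cI$. The one-sided derivatives of $\zeta$ of each order are bounded.

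Choose $s_1\in(0,\bar s_U)$ and $s_2\in(0,\bar s_V)$ with
\[
s_1+\Lambda_s(z)\ge c,\qquad s_2+\Lambda_b(-z)\ge c\qquad(z\in\cZ).
\]
Let $W(r)=e^{s_1r_1+s_2r_2}$. Let $\cB$ be the Banach space of complex Borel functions on $(0,\infty)^2$ with finite norm $\|f\|=\sup|f|/W$. A measure $\mu$ has dual norm $\|\mu\|=|\mu|(W)$.

For all $M$ and $t$ there is $C$ such that
\begin{equation}\label{expmom}
\E_r\big[e^{M(N_s(u)+N_b(u))}W(R(u))\big]\le CW(r),\qquad u\le t.
\end{equation}
Indeed, let $U_i$ be the interarrival time that starts at the $i$-th seller arrival. On $\{N_s(u)=m\}$ with $m\ge1$, we have $R_s(u)\le U_m$ and $U_1+\dots+U_{m-1}\le t$. So the seller factor in \eqref{expmom} is at most
\[
e^{s_1r_1}+\E e^{s_1U}\sum_{m\ge1}e^{Mm+\lambda t}(\E e^{-\lambda U})^{m-1}.
\]
Now take $\lambda$ so large that $\E e^{-\lambda U}\le e^{-M-1}$ for all large $n$. The buyer factor is bounded in the same way.

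For $y\in\cI$ and $z\in\mathbb C$, define the \emph{frozen semigroup}
\[
Q_z(t)f(r)=e^{t\Lambda_a(z,y)}\,\E_r\big[e^{z(N_s(t)-N_b(t))}f(R(t))\big].
\]
By \eqref{expmom}, this operator on $\cB$ is entire and $2\pi i$-periodic in $z$. It is bounded uniformly for $(z,t)$ in compact sets.

For $z$ near $\cZ$, put $\varkappa_z=(\Lambda_s'(z)\Lambda_b'(-z))^{1/2}$ and
\begin{align*}
h_z(r)&=\varkappa_z\,e^{-\Lambda_s(z)r_1-\Lambda_b(-z)r_2},\\
\mu_z(dr)&=\varkappa_z\,\E\big[e^{-\Lambda_s(z)(U-r_1)};U>r_1\big]\,\E\big[e^{-\Lambda_b(-z)(V-r_2)};V>r_2\big]\,dr.
\end{align*}
By the choice of $s_1,s_2$, both are holomorphic and bounded in norm on a fixed neighborhood of $\cZ$. Differentiating the definition of $\Lambda_s$ gives $\E[Ue^{-\Lambda_s(z)U}]=e^{-z}/\Lambda_s'(z)$, and similarly for $V$. Hence $\mu_z(h_z)=1$. The substitution $r\mapsto(U-r_1,V-r_2)$ shows that $\mu_z(h_w)$ is symmetric in $(z,w)$. Together with a direct integration for $\mu_z(1)$, this gives
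\begin{equation}\label{gauge}
\mu_z(h_z)=1,\qquad \mu_z(h_z')=\mu_z'(h_z)=0,\qquad \mu_z(1)=\kappa(z)\quad(z\in\cZ),
\end{equation}
where primes denote derivatives in $z$. Let $P_zf=\mu_z(f)h_z$.

For real $z\in\cZ$, let $\tilde\PP$ be the law of the arrival processes when the laws of $U$ and $V$ are multiplied by the densities $e^{z-\Lambda_s(z)u}$ and $e^{-z-\Lambda_b(-z)v}$. We have $t+R_s(t)=r_1+U_1+\dots+U_{N_s(t)}$, and $N_s(t)$ is a stopping time for $(U_i)$. The change of measure therefore gives
\begin{equation}\label{tilt}
Q_z(t)f=e^{tH(z,y)}\,h_z\,\tilde\E_{\cdot}\big[(f/h_z)(R(t))\big].
\end{equation}
The measure $h_z\mu_z$ is the product of the two equilibrium laws under $\tilde\PP$. Hence
\begin{equation}\label{eigen}
Q_z(t)h_z=e^{tH(z,y)}h_z,\qquad \mu_zQ_z(t)=e^{tH(z,y)}\mu_z.
\end{equation}
By analytic continuation, \eqref{eigen} also holds for complex $z$ near $\cZ$.

Let $\tW=\varkappa_zW/h_z=e^{\lambda_1r_1+\lambda_2r_2}$, so that $c\le\lambda_i\le C$. There are $0<\ell_0<\ell_1$ such that both tilted interarrival laws give mass at least $c$ to $[\ell_0,\ell_1]$. So their renewal measures give mass at most $C$ to every unit interval. Also $\tilde\E e^{\lambda_1U}=e^z\E e^{s_1U}\le C$. Decomposing at the last arrival gives $\tilde\E_re^{\lambda_1R_s(t)}\le e^{\lambda_1(r_1-t)}+C$ for all $t$, and similarly for buyers. Multiplying the two bounds,
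\begin{equation}\label{drift}
\tilde\E_r\tW(R(t))\le Ce^{-ct}\,\tW(r)+C_0,\qquad t\ge0.
\end{equation}
In particular,
\begin{equation}\label{Qbound}
\|Q_z(t)\|\le Ce^{tH(z,y)},\qquad z\in\cZ,\ t\ge0.
\end{equation}

\begin{lemma}\label{duh}
For each $M$ and each large $n$, we have $\sum_je^{M|j|}\|\Pi_j\|<\infty$. Moreover, for $f\in\cB$, $z\in\mathbb C$ and $y\in\cI$,
\begin{multline}\label{duhamel}
\E_{j,r}\big[e^{zX(t)}f(R(t))\big]=e^{zj}Q_z(t)f(r)\\
+\int_0^t\E_{j,r}\Big[\big(\Lambda_a(z,y_{X(u)})-\Lambda_a(z,y)\big)e^{zX(u)}\,Q_z(t-u)f(R(u))\Big]du.
\end{multline}
\end{lemma}

\begin{proof}
For the first claim, constants may depend on $n$ and $M$. We have $|X(t)|\le B_t+N_s(t)+N_b(t)$, where $B_t$ counts the initial customers whose patience exceeds $t$. The binomial variable $B_t$ is independent of the arrivals, and $\E e^{MB_t}\le e^{M|j|/2}$ for large $t$. By \eqref{expmom},
\[
\E_{j,r}\big[e^{M|X(t)|}W(R(t))\big]\le Ce^{M|j|/2}W(r)\le\tfrac12e^{M|j|}W(r)+C'W(r).
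\]
By \eqref{drift} with $z=0$, we may also assume $\E_rW(R(t))\le W(r)/2+C_0$. So $\mathcal V=(e^{M|j|}+4C')W$ satisfies $\E_{j,r}\mathcal V(X(t),R(t))\le\frac34\mathcal V(j,r)+C$. Such a function is integrable under every stationary distribution.

Given the arrival processes, $D=X-N_s+N_b$ jumps down at rate $y_X^+$ and up at rate $y_X^-$. Apply Dynkin's formula to $u\mapsto e^{zD(u)+(t-u)\Lambda_a(z,y)}$ and multiply by $e^{z(N_s(t)-N_b(t))}f(R(t))$. Taking expectations and using the Markov property at time $u$ gives \eqref{duhamel}. All terms are integrable by \eqref{expmom}.
\end{proof}

\subsection{Inverting the frozen dynamics}\label{a2}

Let $\tau$ be uniform on an interval $[t_0,t_1]$, chosen below, and independent of everything else. Put
\[
K_z=\E\,Q_z(\tau),\qquad M_z=\E\int_0^\tau Q_z(u)\,du,\qquad \Gamma(z)=-(1-e^{-z})M_z(I-K_z)^{-1}.
\]
Let $g(z)=H(z,y)/(1-e^{-z})$. Its singularity at $0$ is removable.

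\begin{lemma}\label{res}
We can choose $t_0,t_1$ and $\delta>0$ so that the following holds for every $y\in\cI$, with $\zeta=\zeta(y)$. In the strip $|\mathrm{Re}\,u|\le4\delta$, the operator $I-K_{\zeta+u}$ is invertible outside a discrete set. The functions
\[
\Gamma^{(1)}(u)=(e^u-1)\Gamma(\zeta+u),\qquad \Gamma^{(2)}(u)=\Gamma(\zeta+u)(I-P_\zeta)
\]
extend to holomorphic $2\pi i$-periodic functions on the strip, with norms at most $C$. Moreover,
\begin{equation}\label{scalar}
\mu_\zeta\Gamma^{(1)}(u)h_\zeta=\frac{e^u-1}{g(\zeta+u)}+O(u^2),\qquad u\to0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that Assumption \ref{light}(ii) holds for sellers; the other case is the same. We tilt at $z=\zeta$. Choose $t_0$ so that \eqref{drift} gives $\tilde\E_r\tW(R(t))\le\tW(r)/2+C_0$ for $t\ge t_0$. Let $\cC=\{\tW\le8C_0\}$. This set is contained in some square $(0,r_0]^2$.

\emph{Step 1: minorization.} Let $[u_1',u_2']$ be the middle third of $[u_1,u_2]$. The sum of $im_0$ tilted seller interarrival times has a law that dominates $c_i$ times Lebesgue measure on $[iu_1',iu_2']$, for some $c_i>0$. Enlarge $t_0$ so that, for each $t\ge t_0$, one of these intervals contains $[t-r_0-2\ell_1,t+\ell_0]$. Let $l=im_0$ for this $i$, and let $j\in\{1,2\}$.

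Suppose that $U_{l+1},\dots,U_{l+j}\in[\ell_0,\ell_1]$ and that $r_1+U_1+\dots+U_{l+j}=t+v$ with $v\in(0,\ell_0)$. Then $N_s(t)=l+j$ and $R_s(t)=v$. Conditioning on $U_{l+1},\dots,U_{l+j}$, we find that for any fixed $t_1$,
\begin{equation}\label{minor}
\tilde\PP_r\big(N_s(t)=l+j,\ R_s(t)\in dv\big)\ge c\,dv\quad\text{on }(0,\ell_0),\qquad j=1,2,\ \ r\in\cC,\ \ t\in[t_0,t_1].
\end{equation}

Next, by \eqref{drift} there is $r_*$ with $\tilde\PP_r(R_b(t_0)\le r_*)\ge1/2$ on $\cC$. Set $t_1=t_0+r_*+\ell_1$. With probability at least $c$, a whole buyer interarrival interval of length at least $\ell_0$ lies in $[t_0,t_1]$. During it, $R_b$ sweeps through $(0,\ell_0)$ at unit speed. Hence $\tilde\PP_r(R_b(\tau)\in dv)\ge c\,dv$ on $(0,\ell_0)$. By \eqref{minor} and independence, the Markov kernel $\tilde K(r,\cdot)=\tilde\PP_r(R(\tau)\in\cdot)$ dominates $c$ times Lebesgue measure on $(0,\ell_0)^2$ for every $r\in\cC$.

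\emph{Step 2: near $\zeta$.} We use Harris' theorem in the following form \cite[Theorems 1.2 and 1.3]{HM}. Suppose that a Markov kernel satisfies $\tilde K\tW\le\tW/2+C_0$ and dominates a fixed measure of mass $c$ on $\{\tW\le8C_0\}$. Then it has a unique invariant law $\tilde\mu$, and
\[
|\tilde K^mf-\tilde\mu(f)|\le C\lambda^m(1+\tW)\qquad\text{whenever }|f|\le1+\tW,
\]
where $C$ and $\lambda<1$ depend only on $C_0$ and $c$.

Since $H(\zeta,y)=0$, \eqref{tilt} now gives $\|K_\zeta^m(I-P_\zeta)\|\le1/4$ for some fixed $m$. By Cauchy's estimates there is $\rho>0$ such that $\|K_z^m(I-P_z)\|\le1/2$ for $|z-\zeta|\le\rho$. We have $g(\zeta)=0$ and $g'(\zeta)\ge c$. After decreasing $\rho$, we may thus assume on this disc that $|g(z)|\ge c|z-\zeta|$, and that $\E e^{\tau H(z,y)}=1$ only if $H(z,y)=0$.

By \eqref{eigen}, $P_z$ commutes with $K_z$ and $M_z$. On its range these operators act as the scalars $\E e^{\tau H}$ and $(\E e^{\tau H}-1)/H$. So $I-K_z$ is invertible on the disc except possibly at $\zeta$ and $0$, and
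\begin{equation}\label{pole}
\Gamma(z)=\frac{P_z}{g(z)}+S(z),\qquad S(z)=-(1-e^{-z})M_z\sum_{l\ge0}K_z^l(I-P_z).
\end{equation}
Here $S$ is holomorphic and bounded, and $S(z)h_z=0$. Since $\|P_z(I-P_\zeta)\|\le C|z-\zeta|$, both $\Gamma^{(1)}$ and $\Gamma^{(2)}$ are holomorphic and bounded for $|u|\le\rho$. By \eqref{gauge}, $\mu_\zeta P_{\zeta+u}h_\zeta=1+O(u^2)$. Also $S(\zeta+u)h_\zeta=O(u)$. This proves \eqref{scalar}.

\emph{Step 3: away from $\zeta$.} Let $\rho/2\le|\xi|\le\pi$. Since $\mathrm{Re}\,\Lambda_a(\zeta+i\xi,y)\le\Lambda_a(\zeta,y)$, we have $K_{\zeta+i\xi}f=h_\zeta\tilde K_\xi(f/h_\zeta)$, where
\[
\tilde K_\xi f(r)=\tilde\E_r\big[\vartheta(\tau)e^{i\xi(N_s(\tau)-N_b(\tau))}f(R(\tau))\big]
\]
for a function $\vartheta$ with $|\vartheta|\le1$. The variation kernel $|\tilde K_\xi|$ is dominated by $\tilde K$. Given $\tau$, the two events in \eqref{minor} carry phases that differ by the factor $e^{i\xi}$. Hence, on $\cC$,
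\[
|\tilde K_\xi|1\le1-c\ell_0(2-|1+e^{i\xi}|)\le1-c'
\]
for a constant $c'\in(0,1)$. Let $W_*=1+c'\tW/(2C_0)$. On $\cC$ we get $|\tilde K_\xi|W_*\le(1-c'/2)W_*$. Off $\cC$ we have $\tilde K\tW\le\frac58\tW$, which gives $|\tilde K_\xi|W_*\le\frac{1+5c'/2}{1+4c'}W_*$.

Thus $\|K_{\zeta+i\xi}^m\|\le1/4$ for some fixed $m$. For small $\delta\le\rho/8$, it follows that $\|K_z^m\|\le1/2$ whenever $|\mathrm{Re}\,z-\zeta|\le4\delta$ and $\rho/2\le|\mathrm{Im}\,z|\le\pi$. On this set $\Gamma$ is holomorphic and bounded. Together with the disc of Step 2, it covers one period of the strip.
\end{proof}

Write $\Gamma^{(l)}(u)=\sum_{m\in\ZZ}\Gamma^{(l)}_me^{um}$. Shifting the contour gives
\begin{equation}\label{coef}
\|\Gamma^{(l)}_m\|\le Ce^{-4\delta|m|},\qquad l=1,2.
\end{equation}

Fix $k\in J$. Freeze at $y=y_k$, write $z_k=\zeta(y_k)$, and put
\[
\nu_j=e^{z_k(j-k)}\Pi_j,\qquad \eta_j=(y_j^+-y_k^+)\nu_j-e^{z_k}(y_{j-1}^--y_k^-)\nu_{j-1}.
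\]
Note that
\[
\Lambda_a(z,y_j)-\Lambda_a(z,y_k)=-(1-e^{-z})\big[(y_j^+-y_k^+)-e^z(y_j^--y_k^-)\big].
\]
Integrate \eqref{duhamel} against $\Pi$ and average over $t=\tau$. With $z=z_k+u$, this gives
\[
\Big(\sum_je^{uj}\nu_j\Big)(I-K_z)=-(1-e^{-z})\Big(\sum_je^{uj}\eta_j\Big)M_z.
\]
The series are entire by Lemma \ref{duh}. So $\sum_je^{uj}\nu_j=(\sum_je^{uj}\eta_j)\Gamma(z)$ outside a discrete subset of the strip. Multiply by $e^u-1$, or by $I-P_{z_k}$, and compare Fourier coefficients. For all $j\in\ZZ$ we obtain the exact equations
\begin{equation}\label{conv}
\nu_{j-1}-\nu_j=\sum_i\eta_i\Gamma^{(1)}_{j-i},\qquad \nu_j(I-P_{z_k})=\sum_i\eta_i\Gamma^{(2)}_{j-i}.
\end{equation}

\subsection{A maximum principle}\label{a3}

Write $J=\{k_-,\dots,k_+\}$ and $z_\pm=z_{k_\pm}$. Since $d_\infty$ is interior to $\cI$, we have $z_+\ge c$, $z_-\le-c$ and $k_+-k_-\ge c/\eps$. Decrease $\delta$ so that $2\delta\le\min(z_+,|z_-|)$. We first control the mass outside the window.

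\begin{lemma}\label{out}
For each $M>0$ there is $C$ such that, for large $n$,
\[
\sum_{i>k_+}e^{(z_+-\delta)(i-k_+)}\|\Pi_i\|\le C\sum_{i\le k_+}e^{-M(k_+-i)}\|\Pi_i\|.
\]
The symmetric bound holds at $k_-$.
\end{lemma}

\begin{proof}
Let $k=k_+$, $y=y_k$ and $z=z_+-\delta\ge\delta$. We may assume $M\ge z$. Put
\[
f(j,r)=e^{z(j-k)}W(r)1_{\{j>k\}}.
\]
We have $H(z,y)=zG(z,y)\le-c$. By \eqref{Qbound}, we can fix $t$ with $\|Q_z(t)\|\le1/4$. Since $\Lambda_a(z,\cdot)$ is decreasing and Lipschitz,
\[
\big(\Lambda_a(z,y_i)-\Lambda_a(z,y)\big)e^{z(i-k)}\le C\eps(k-i)^+e^{z(i-k)}\le C\eps\qquad\text{for all }i.
\]
Apply \eqref{duhamel} to the positive function $W$. For $j>k$ it gives
\[
\E_{j,r}f(X(t),R(t))\le\big(\tfrac14e^{z(j-k)}+C\eps\big)W(r)\le\tfrac12f(j,r).
\]

For $j\le k$, use $X(t)\le j+N_s(t)+B$. Here $B$ is the number of initial buyers whose patience expires by time $t$. It is binomial with parameters $j^-$ and $1-e^{-\gamma t}$, and it is independent of the arrivals. Also $\gamma j^-\le C+\eps(k-j)$ and $f(i,r)\le e^{(M+1)(i-k)}W(r)$. By \eqref{expmom},
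\[
\E_{j,r}f(X(t),R(t))\le Ce^{-(M+1)(k-j)+C\eps(k-j)}W(r)\le Ce^{-M(k-j)}W(r).
\]
Integrate the two bounds against $\Pi$, and use $\Pi(f)<\infty$.
\end{proof}

\begin{lemma}\label{harnack}
For all $k\in J$ and $i\in\ZZ$, we have $e^{z_k(i-k)}\|\Pi_i\|\le Ce^{\delta|i-k|}\|\Pi_k\|$. In particular $\Pi_k\ne0$.
\end{lemma}

\begin{proof}
Extend $\Phi$ from $[k_-,k_+]$ to $\RR$ linearly, with slopes $z_\pm$. Then $\Phi$ is convex and $\Phi'(k)=z_k$ on $J$. Let $w_i=e^{\Phi(i)}\|\Pi_i\|$. For $k\in J$, convexity gives
\begin{equation}\label{convex}
e^{\Phi(k)}\|\nu_i\|\le w_i,\qquad\text{with equality at }i=k.
\end{equation}
Call $k\in J$ \emph{good} if $w_i\le e^{\delta|i-k|}w_k$ for all $i\in J$. We show that good points satisfy the lemma, and then that every point is good.

Let $k$ be good, and put $L=k_+-k_-$ and
\[
E_+=\sum_{i>k_+}e^{-\delta|i-k|}w_i,\qquad E_-=\sum_{i<k_-}e^{-\delta|i-k|}w_i.
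\]
Both sums are finite by Lemma \ref{duh}. Lemma \ref{out} with $M=\sup|\Phi'|+2\delta$ gives
\[
E_+\le Ce^{-\delta(k_+-k)}\sum_{i\le k_+}e^{-2\delta(k_+-i)}w_i\le Cw_k+Ce^{-\delta L}E_-.
\]
The same holds with $E_+$ and $E_-$ exchanged. Since $L\to\infty$, we get $E_++E_-\le Cw_k$. Therefore
\begin{equation}\label{allZ}
w_i\le Ce^{\delta|i-k|}w_k\qquad\text{for all }i\in\ZZ.
\end{equation}
In particular $w_k>0$, and by \eqref{convex} the lemma holds at $k$.

Next, $|y_i^\pm-y_k^\pm|\le\eps|i-k|$. So \eqref{convex} and \eqref{allZ} give $e^{\Phi(k)}\|\eta_i\|\le C\eps e^{2\delta|i-k|}w_k$. By \eqref{conv} and \eqref{coef}, $e^{\Phi(k)}\|\nu_{k\pm1}-\nu_k\|\le C\eps w_k$. Using \eqref{convex} again,
\begin{equation}\label{step}
w_{k\pm1}\ge(1-C\eps)w_k\qquad\text{for every good }k.
\end{equation}

Now let $k\in J$ be arbitrary, and let $k^*$ maximize $e^{-\delta|i-k|}w_i$ over $i\in J$. By the triangle inequality, $k^*$ is good. Suppose $k^*\ne k$. By \eqref{step}, moving one step from $k^*$ toward $k$ multiplies the maximized quantity by at least $e^\delta(1-C\eps)>1$. This is impossible. So $k^*=k$, and $k$ is good.
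\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{a4}

Let $p_k=\Pi_k(h_{z_k})$ for $k\in J$. First take $k\ge0$, and write $h=h_{z_k}$, $\mu=\mu_{z_k}$ and
\[
\omega_k=\theta+\eps e^{-\delta k},\qquad \omega_k^*=\theta^2+\eps e^{-\delta k}.
\]

\emph{Step 1: the residual times are in tilted equilibrium.} Since $y_k=\theta k\ge0$,
\[
\eta_i=\theta(i-k)\nu_i+e_i,\qquad e_i=\theta i^-\nu_i-e^{z_k}\gamma(i-1)^-\nu_{i-1}.
\]
The term $e_i$ vanishes for $i\ge1$. For $i\le0$ we have $|i-k|=|i|+k$. So Lemma \ref{harnack} gives
\[
\|e_i\|\le C\eps e^{-\delta k}e^{2\delta|i-k|}\|\Pi_k\|,\qquad \|\eta_i\|\le C\omega_ke^{2\delta|i-k|}\|\Pi_k\|.
\]
By \eqref{conv} and \eqref{coef},
\[
\|\nu_{j-1}-\nu_j\|+\|\nu_j(I-P_{z_k})\|\le C\omega_ke^{2\delta|j-k|}\|\Pi_k\|.
\]
We have $\nu_kP_{z_k}=p_k\mu$. Taking $j=k$ shows that $\|\Pi_k\|\le Cp_k$, so $p_k>0$. Summing the differences then gives
\begin{equation}\label{loceq}
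\|\nu_j-p_k\mu\|\le C\omega_ke^{2\delta|j-k|}p_k,\qquad j\in\ZZ.
\end{equation}
Apply this with $j=k$ to the constant function $1$. By \eqref{gauge},
\begin{equation}\label{mass}
\pi(k)=p_k\,\kappa(z_k)(1+O(\eps)).
\end{equation}

\emph{Step 2: the ratio of neighbors.} Suppose also that $k\ge1$ and $k-1\in J$. By \eqref{loceq},
\[
\|\eta_i-\theta(i-k)p_k\mu\|\le C\omega_k^*e^{3\delta|i-k|}p_k.
\]
Insert this into the first equation of \eqref{conv} with $j=k$, and apply both sides to $h$. We get
\[
\nu_{k-1}(h)-p_k=-\theta p_k\sum_mm\,\mu\Gamma^{(1)}_mh+O(\omega_k^*p_k).
\]
The sum is the derivative at $u=0$ of the left side of \eqref{scalar}.

For $y\ge0$ we have $g(z)=\Lambda(z)/(1-e^{-z})-y$. Differentiating $g(\zeta(y))=0$ in $y$ gives $\zeta'=1/g'$ and $\zeta''/\zeta'=-g''/(g')^2$, where $g'$ and $g''$ are evaluated at $\zeta(y)$. Hence
\[
\sum_mm\,\mu\Gamma^{(1)}_mh=\frac1{2g'}-\frac{g''}{2(g')^2}=\frac12\Big(\zeta'+\frac{\zeta''}{\zeta'}\Big)(y_k).
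\]

Next, $h_{z_{k-1}}=h+(z_{k-1}-z_k)h'_{z_k}+O(\theta^2)$ in $\cB$, and $|z_{k-1}-z_k|\le C\theta$. By \eqref{gauge} and \eqref{loceq}, $\nu_{k-1}(h'_{z_k})=O(\omega_kp_k)$. Therefore
\[
e^{-z_k}p_{k-1}=\nu_{k-1}(h_{z_{k-1}})=\nu_{k-1}(h)+O(\omega_k^*p_k).
\]
Combining the last three displays and taking logarithms,
\begin{align*}
\log\frac{p_k}{p_{k-1}}&=-z_k+\frac\theta2\zeta'(y_k)+\frac\theta2\frac{\zeta''(y_k)}{\zeta'(y_k)}+O(\omega_k^*)\\
&=-\big(\Phi(k)-\Phi(k-1)\big)+\frac12\log\frac{\zeta'(y_k)}{\zeta'(y_{k-1})}+O(\omega_k^*).
\end{align*}

\emph{Step 3: summation.} The window contains at most $C/\theta$ positive integers, so $\sum_{k\in J,\,k\ge1}\omega_k^*\le C\eps$. With \eqref{mass}, this shows that $\pi(k)e^{\Phi(k)}/A(y_k)$ is constant on $J\cap[0,\infty)$ up to a factor $1+O(\eps)$.

Exchanging sellers and buyers preserves Assumption \ref{light}. It replaces $\pi(k)$, $\zeta(y)$, $\kappa(z)$ and $\Phi(k)$ by $\pi(-k)$, $-\zeta(-y)$, $\kappa(-z)$ and $\Phi(-k)$. So the same conclusion holds on $J\cap(-\infty,0]$, with the left derivative of $\zeta$ at $0$. If $0\in J$, the two constants agree up to a factor $1+O(\eps)$, because $A$ is continuous at $0$. Thus, for some number $\Theta>0$ that depends on $n$ and $\Pi$,
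\begin{equation}\label{prop}
\pi(k)=\Theta\,q(k)(1+O(\eps))\qquad\text{uniformly for }k\in J.
\end{equation}

By Lemma \ref{harnack} and the bounds $\|\Pi_k\|\le Cp_k\le C\pi(k)$ on $J$,
\begin{equation}\label{tail}
\pi(k_\pm\pm j)\le Ce^{-\delta j}\pi(k_\pm),\qquad j\ge0.
\end{equation}
We have $\zeta\ge c$ on a subinterval of fixed length at the right end of $\cI$. So there is $k\in J$ with $\Phi(k_+)-\Phi(k)\ge c/\eps$. By \eqref{prop}, $\pi(k_+)\le Ce^{-c/\eps}\pi(k)\le Ce^{-c/\eps}$. The same holds at $k_-$. Now \eqref{tail} gives the second bound of the theorem. Summing \eqref{prop} over $J$ then gives $\Theta=1+O(\eps)$, which proves the first. \qed

\subsection{Proofs of the corollaries}\label{a5}

\begin{proof}[Proof of Corollary \ref{ht}]
Here $d_\infty=0$. We have
\[
G(z,y)=(d-y)+\tfrac12(a^2+|y|)z+\tfrac16(\chi-y)z^2+O(|z|^3),
\]
and $|\zeta(y)|\le C|y-d|$. Solving $G=0$ gives, uniformly on $\cI$,
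\[
\zeta(y)=\frac{2(y-d)}{b^2}-\frac{2(|y|-|d|)(y-d)}{a^4}-\frac{4\chi(y-d)^2}{3a^6}+O(|y|^3+|d|^3).
\]
From $\zeta'=-\partial_yG/\partial_zG$ we get, for $\pm y>0$,
\[
\log\frac{\zeta'(y)}{\zeta'(0\pm)}=-\frac{2|y|}{a^2}-\frac{4\chi y}{3a^4}+O(y^2+d^2).
\]
The function $\sinh(z/2)\sqrt{\Lambda_s'(z)}/\Lambda_s(z)$ has zero derivative at $0$, and so does its analogue for buyers. Hence $\kappa'(0)=0$, and
\[
\log\frac{A(y)}{A(0)}=-\frac{|y|}{a^2}-\frac{2\chi y}{3a^4}+O(y^2+d^2).
\]
Substituting these expansions into Theorem \ref{main}, we obtain, for some $\Theta>0$,
\begin{equation}\label{preedge}
\pi(k)=\Theta\,\psi(k)\exp\Big\{\frac{\Delta_0(x)}{\sqrt n}+O\Big(\frac{1+x^4}{n}\Big)\Big\},\qquad k\in J.
\end{equation}

Since $\Phi''\ge c/n$ and $\Phi$ has its minimum at a point of size $O(\sqrt n)$, we have $\pi(k)\le Ce^{-cx^2}$ on $J$. So $\pi$ and $\psi$ both give mass $o(1/n)$ to $\{|x|>n^{1/6}\}$. For $|x|\le n^{1/6}$, the exponential in \eqref{preedge} equals $1+\Delta_0(x)/\sqrt n+O((1+x^6)/n)$. The trapezoid rule gives $\sum_k\psi(k)=1+O(\int|\psi''|)=1+O(1/n)$. Also $\sum_k\Delta_0(k/\sqrt n)\psi(k)=\int\Delta_0\hat\psi+O(n^{-1/2})$. Summing \eqref{preedge} therefore gives
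\[
\log\Theta=-n^{-1/2}\int\Delta_0\hat\psi+O(1/n).
\]
This proves \eqref{edge}. The same estimates give the limit of $\sqrt n\sum_k|\pi(k)-\psi(k)|$.

On each half-line, $\Delta$ is a polynomial of degree at most three. The coefficients of $x^3$ on the positive and negative half-lines are
\[
\frac{2(n\theta)^2(2\chi+3a^2)}{9a^6}\qquad\text{and}\qquad\frac{2(n\gamma)^2(2\chi-3a^2)}{9a^6}.
\]
Since $a_\infty>0$, their limits cannot both vanish. The remaining claims follow from this and \eqref{edge}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{over}]
Choose $\cI$ with both $0$ and $d_\infty$ in its interior, and take $\Phi(0)=0$. For $k\ge0$ we have $\Phi(k)=\theta^{-1}\int_0^{\theta k}\zeta$. The trapezoid rule and Laplace's method give
\[
\sum_{k\in J,\,k\ge0}A(y_k)e^{-\Phi(k)}=A(d)\sqrt{\frac{2\pi}{\theta\zeta'(d)}}\,\exp\Big\{-\frac1\theta\int_0^d\zeta\Big\}(1+O(\theta)),
\]
where $A(d)=\sqrt{\zeta'(d)/(\alpha\beta)}$. For $k<0$ in $J$, we have $0\le\Phi(k)-\zeta_0k\le C\gamma k^2$. Hence
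\[
\sum_{k\in J,\,k<0}A(y_k)e^{-\Phi(k)}=\frac{A(0)}{e^{-\zeta_0}-1}(1+O(\gamma)).
\]
The first sum is at least $e^{c/\theta}$, so the second is negligible in the denominator of \eqref{q}. By \eqref{tail}, the mass to the left of $J$ is at most $Ce^{-c/\gamma}\pi(0)$. Both formulas now follow from Theorem \ref{main}.
\end{proof}

\subsection{Proof of Theorem \ref{tv}}

This subsection uses only Assumption \ref{second} and is independent of the previous ones. Let $(X,R)$ be stationary. Each residual time then has its equilibrium law, so $\E N_s(t)=\alpha t$, $\E N_b(t)=\beta t$ and $\E(R_s+R_b)\le C$.

The number of waiting sellers at time $t$ is at most the number of sellers whose patience has not expired. Those who arrived after time $0$ contribute at most $\alpha/\theta$ in mean, and the contribution of the initial ones tends to $0$ in probability as $t\to\infty$. Hence $\E X^+\le\alpha/\theta$, and similarly $\E X^-\le\beta/\gamma$. In particular, $\E|y(X)|\le\alpha+\beta$. Put
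\[
\tX=X-\alpha R_s+\beta R_b,\qquad\text{so that}\qquad\E|\tX-X|\le C.
\]

\begin{lemma}\label{bar}
There is a bounded function $e$ on $[1,\infty)$, independent of $n$, with $e(L)\to0$ as $L\to\infty$ and the following property. If $\varphi$ is bounded, $|\varphi'|\le1$, and $\varphi'$ has Lipschitz constant at most $1/L$, then
\[
\Big|\E\Big[(d-y(X))\varphi(\tX)+\tfrac12\big(a^2+|y(X)|\big)\varphi'(\tX)\Big]\Big|\le e(L).
\]
\end{lemma}

\begin{proof}
Between jumps, $\tX$ moves at speed $d$. It jumps by $\mp1$ at rate $y(X)^\pm$. It jumps by $1-\alpha U$ at a seller arrival and by $\beta V-1$ at a buyer arrival, where $U$ and $V$ are the newly drawn interarrival times. We process simultaneous arrivals one after the other. The total variation $O_t$ of $\tX$ on $[0,t]$ has mean at most $Ct$.

Let $F'=\varphi$. By stationarity, $\E[F(\tX(t))-F(\tX(0))]=0$. We expand each jump using
\[
\big|F(x+v)-F(x)-v\varphi(x)-\tfrac12v^2\varphi'(x)\big|\le v^2\min(1,|v|/L).
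\]
The drift and the abandonments contribute
\[
t\,\E\big[(d-y(X))\varphi(\tX)+\tfrac12|y(X)|\varphi'(\tX)\big]+O(t/L).
\]
The jump $1-\alpha U$ is centered and independent of the past. So seller arrivals contribute $\frac12\alpha^2\sigma^2\,\E\Sigma_t$, where $\Sigma_t$ is the sum of $\varphi'(\tX)$ just before the seller arrivals in $(0,t]$. The error is at most
\[
\alpha t\,\E\big[(1-\alpha U)^2\min(1,|1-\alpha U|/L)\big].
\]
By uniform integrability, the last expectation tends to $0$ as $L\to\infty$, uniformly in $n$.

We also have
\[
|\Sigma_t-\alpha t\varphi'(\tX(0))|\le|N_s(t)-\alpha t|+N_s(t)\min(2,O_t/L)\le3|N_s(t)-\alpha t|+\alpha tO_t/L.
\]
By Wald's second identity, $N_s(t)-\alpha t-\alpha(R_s(t)-R_s(0))$ has second moment $\alpha^3\sigma^2t$. So $\E|N_s(t)-\alpha t|\le C\sqrt t$ for $t\ge1$. Taking $t=L^{2/3}$, we get $t^{-1}\E\Sigma_t=\alpha\E\varphi'(\tX)+O(L^{-1/3})$. Buyers are treated in the same way. Divide by $t$ to finish.
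\end{proof}

It suffices to show that every subsequence has a further subsequence along which the theorem holds. Define $x_*$ by $y(x_*)=d$, and let $\Xi=(\tX-x_*)/\sqrt n$.

\emph{Step 1: a moment bound.} Apply Lemma \ref{bar} to $\varphi(x)=\sqrt n\tanh((x-x_*)/\sqrt n)$. Since $|y(X)-y(\tX)|\le C|X-\tX|/n$, we get $\E[(y(\tX)-d)\varphi(\tX)]\le C$. The integrand is at least $c\,\Xi\tanh\Xi$. Hence $\E|\Xi|\le C$ and $\E|y(X)-d|\le C/\sqrt n$. For $\varphi$ as in Lemma \ref{bar}, it follows that
\begin{equation}\label{bar2}
\Big|\E\Big[(d-y(X))\varphi(\tX)+\tfrac12b^2\varphi'(\tX)\Big]\Big|\le e(L)+C/\sqrt n.
\end{equation}

\emph{Step 2: weak convergence.} The functions $m(v)=\sqrt n\,(y(x_*+\sqrt nv)-d)$ vanish at $0$ and have slopes in $[c,C]$. Along a subsequence, $m\to m_\infty$ locally uniformly and $\Xi\Rightarrow\Xi_\infty$. Let $f\in C_c^\infty(\RR)$, and apply \eqref{bar2} to a constant multiple of $\sqrt nf((x-x_*)/\sqrt n)$, with $L$ of order $\sqrt n$. In the limit,
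\[
\E\big[\tfrac12b_\infty^2f'(\Xi_\infty)-m_\infty(\Xi_\infty)f(\Xi_\infty)\big]=0.
\]
This is a first-order linear differential equation for the law of $\Xi_\infty$, in the sense of distributions. So $\Xi_\infty$ has a density proportional to $\exp\{-2b_\infty^{-2}\int_0^vm_\infty\}$. By dominated convergence, this density is the $L^1$ limit of $\sqrt n\,\psi(x_*+\sqrt n\,v)$. Since $\psi$ is unimodal, we also have $\int|\psi'|=2\max\psi\le C/\sqrt n$.

\emph{Step 3: from scale $\sqrt n$ to scale $L$.} Let $\mathcal F_L$ be the class of functions $f$ with $|f|\le1/2$ and Lipschitz constant at most $1/(2L)$. Fix $\delta>0$ and put $\ell=\delta\sqrt n$. For $f\in\mathcal F_L$, let
\[
\bar f(x)=\frac1\ell\int_0^\ell f(x+u)\,du,\qquad \varphi(x)=-\int_0^\ell(1-u/\ell)f(x+u)\,du.
\]
Then $\varphi'=f-\bar f$ and $|\varphi|\le\ell$. By \eqref{bar2} and Step 1,
\[
|\E f(\tX)-\E\bar f(\tX)|\le C(\delta+e(L)+n^{-1/2}).
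\]
The functions $\bar f(x_*+\sqrt n\,\cdot)$ are uniformly bounded and have Lipschitz constant at most $1/\delta$. By Step 2, $\E\bar f(\tX)-\int\bar f\psi\to0$ uniformly over $\mathcal F_L$. Also $|\int(\bar f-f)\psi|\le C\delta$ and $|\E f(X)-\E f(\tX)|\le C/L$. Letting $n\to\infty$ and then $\delta\to0$,
\begin{equation}\label{scaleL}
\limsup_n\sup_{f\in\mathcal F_L}\Big|\E f(X)-\int f\psi\Big|\le C(e(L)+1/L).
\end{equation}

\emph{Step 4: the unit shift.} We claim that
\begin{equation}\label{shift}
\sum_k|\pi(k+1)-\pi(k)|\to0.
\end{equation}
Run two stationary copies $X$ and $X'$ with the same initial state and the same arrivals, and let $D=X'-X$. Their abandonments are independent until $D$ first equals $1$. After that time we couple the abandonments maximally, so that $D$ leaves $1$ at rate at most $\eps$.

Before that time $D\le0$. Its upward rate $y(X)^++y(X')^-$ is then at least its downward rate $y(X')^++y(X)^-$. Comparison with simple symmetric random walk shows that $D$ makes $j$ jumps without reaching $1$ with probability at most $C/\sqrt j$. Until $D$ reaches $1$, every abandonment in $X$ is a jump of $D$. With $t=n^{3/4}$, we get
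\[
\PP(D(t)\ne1)\le\eps t+C/\sqrt j+\PP\big(X\text{ has fewer than $j$ abandonments in }[0,t]\big).
\]

By Step 2, $\PP(|X|\le n^{3/8})\to0$. By stationarity and Markov's inequality, with probability tending to one, $|X|>n^{3/8}$ during at least half of $[0,t]$. On that event, the compensator $\int_0^t|y(X(u))|\,du$ of the abandonment count is at least $cn^{1/8}$. The count is a unit Poisson process evaluated at its compensator, so it tends to infinity in probability. Letting $n\to\infty$ and then $j\to\infty$ gives $\PP(X'(t)\ne X(t)+1)\to0$. Both $X(t)$ and $X'(t)$ have law $\pi$, so \eqref{shift} follows.

\emph{Step 5: conclusion.} Let $L$ be a positive integer. For $B\subset\ZZ$, define
\[
f(x)=\frac1{2L}\int_0^{2L}1_B(\lfloor x+u\rfloor)\,du-\frac12 .
\]
Then $f\in\mathcal F_L$. By \eqref{shift}, $\E f(X)=\sum_{k\in B}\pi(k)-\frac12+o(1)$ uniformly in $B$. By the bound on $\int|\psi'|$, we have $\int f\psi=\sum_{k\in B}\psi(k)-\frac12+O(L/\sqrt n)$. Hence \eqref{scaleL} gives
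\[
\limsup_n\sum_k|\pi(k)-\psi(k)|\le C(e(L)+1/L).
\]
Let $L\to\infty$. \qed

\end{document}
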